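# The Approximability of (Extended) Threshold Dimension and (Semi-)Ladder Index in Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Manurangsi (2026) proved, assuming Gap-ETH, that the threshold dimension, the extended threshold dimension, the ladder index and the semi-ladder index are hard to approximate. We determine how hard they can be for explicitly given classes of fixed VC dimension $d$.

Let $N$ be the size of the domain. For every $d\ge 6$ and $\varepsilon>0$, unless NP = ZPP, no polynomial-time algorithm can tell whether all four parameters are at least $N^{1-\varepsilon}$ or all are at most $N^{1/(d-4)}$. Conversely, for all fixed $d$ and $\varepsilon$, a deterministic polynomial-time algorithm computes a lower bound of $\Omega(k^{1/(d+1+\varepsilon)})$ on any of these parameters, where $k$ is its true value. So, if NP ≠ ZPP, the best root of the optimum attainable in polynomial time has order between $d-4$ and $d+1$.

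## 1 Introduction

Let $\mathcal X$ be a finite set and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty hypothesis class, given as a binary matrix. We study four measures of the longest linear order that $\mathcal H$ encodes. Throughout, $[j>i]$ is $1$ if $j>i$ and $0$ otherwise.

**Definition 1 (Ladder and Semi-Ladder Index [FPST19]).** A sequence $(h_1,x_1),\dots,(h_k,x_k)$ in $\mathcal H\times\mathcal X$ is a *ladder* if $h_j(x_i)=[j>i]$ for all $i,j$. It is a *semi-ladder* if this holds whenever $j\ge i$. The maximum lengths are $\mathrm{LI}(\mathcal H)$ and $\mathrm{SLI}(\mathcal H)$.

The indices of a bipartite graph are obtained by letting $\mathcal H$ consist of the neighborhoods of the vertices on one side.

**Definition 2 (Threshold Dimension).** $\mathrm{ThD}(\mathcal H)$ is the maximum $k$ for which some $x_1,\dots,x_k\in\mathcal X$ and $h_1,\dots,h_{k+1}\in\mathcal H$ satisfy $h_j(x_i)=[j>i]$ for all $i,j$.

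**Definition 3 (Extended Threshold Dimension [DFHS26]).** Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ under pointwise AND. For a *shift* $f:\mathcal X\to\{0,1\}$, let $\mathcal H^f=\{h\oplus f:h\in\mathcal H\}$. Then $\mathrm{ExThD}(\mathcal H)=\min_f\mathrm{ThD}(\overline{\mathcal H^f})$.

We call LI, SLI, ThD and ExThD *the four parameters*. Manurangsi [Man26] showed that each is NP-hard to compute. Under Gap-ETH, he also ruled out polynomial-time $|\mathcal X|^{o(1)}$- and $|\mathcal H|^{o(1)}$-approximations, as well as FPT $o(k)$-approximations. He asked whether the first two ratios can be raised to nearly linear ones.

Those theorems place no bound on the VC dimension. In learning theory, however, the four parameters mostly matter for classes already known to be PAC learnable, where they govern learning online, privately, or with replays. This leads us to ask how much hardness is possible when the VC dimension is fixed.

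### 1.1 Our Results

**Hardness of Approximation.** Our lower bound concerns the following promise problem.

> **Problem:** Gap-Order$(d,\varepsilon,\kappa)$
> **Input:** A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d$, with $|\mathcal H|\le|\mathcal X|=N$.
> **YES Case:** All four parameters are at least $N^{1-\varepsilon}$.
> **NO Case:** All four parameters are at most $N^{\kappa}$.

**Theorem 1.** *Let $d\ge6$ and $\kappa=1/(d-4)$, or let $d=3$ and $\kappa=4/5$. For every $\varepsilon\in(0,1-\kappa)$, Gap-Order$(d,\varepsilon,\kappa)$ has no polynomial-time algorithm unless NP = ZPP.*

In particular, for constant $\varepsilon\in(0,1)$, the ratios $|\mathcal X|^{1-\varepsilon}$ and $|\mathcal H|^{1-\varepsilon}$ are hard as soon as $d>1/\varepsilon+4$. The theorem does not use Gap-ETH, which is significant because ETH is reported to have been refuted (see [MIT26]).

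**A Matching Algorithm.** The denominator $d-4$ can be improved by at most an additive constant.

**Theorem 2.** *For every $d\ge1$ and $\varepsilon>0$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following guarantee. Given a class of VC dimension at most $d$ and a choice of one of the four parameters, whose value is $k$, it outputs an integer $m\ge0$ with*
$$m\le k\le C(m+1)^{d+1+\varepsilon}.$$
*For LI, SLI and ThD it also outputs a witness of size $m$. For ExThD it outputs a shift $f$ with $\mathrm{ThD}(\overline{\mathcal H^f})\le C(m+1)^{d+1+\varepsilon}$. The exponent of the running time depends on $d$ and $\varepsilon$.*

This is an $O(k^{1-1/(d+1+\varepsilon)})$-approximation. So the $o(k)$-inapproximability in [Man26] cannot be extended to any fixed VC dimension, and hardness of ratio $N^{1-\varepsilon}$ requires $d\ge1/\varepsilon-1$. Moreover, the closure algorithm of [DFHS26], run with our shift, is a polynomial-time learner with replays that makes $O((\mathrm{ExThD}(\mathcal H)+1)^{d+1+\varepsilon})$ mistakes.

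The two theorems together give the following.

**Corollary 3.** *Fix one of the four parameters and $d\ge6$. Let $e_d$ be the infimum of those $e$ for which some polynomial-time algorithm outputs $m$ with $m\le k\le O((m+1)^e)$ on all classes of VC dimension at most $d$. If NP ≠ ZPP, then $d-4\le e_d\le d+1$.*

**Related Work and Techniques.** Chalermsook, Laekhanukit and Nanongkai [CLN13] used graph products to prove nearly linear hardness for induced and semi-induced matchings. The latter are essentially semi-ladders in the bipartite complement. From them we take the idea that a product makes an additive error negligible. We combine it with random edge deletion, which Bonnet et al. [BTTW20] used for Independent Set in graphs without short cycles. Our product creates full ladders while keeping the VC dimension independent of the number of factors.

On the algorithmic side, [BTTW20] find independent sets of size $\Omega(\mathrm{OPT}^{1/t})$ in graphs with no induced $K_{t,t}$, and they connect such guarantees with the Erdős–Hajnal property. Nguyen, Scott and Seymour [NSS25] proved that property for bounded VC dimension, following Fox, Pach and Suk [FPS19]. The exponent was improved in [SWZ26] and then to $\Omega(1/d)$ in [SST26]. We have not compared our counting argument (Lemma 7) with the proof in [SST26], which may contain a counterpart.

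Those Ramsey theorems give a clique *or* an independent set, of size measured against the number of vertices. We need one prescribed pattern, of size measured against an optimum that may be very small. In addition, we bound the VC dimension of only one side of the matrix, and that of the other side can be exponential in $d$. Our algorithm also uses the standard ideas of chaining and of multiplicative reweighting (as in [BG95]).

## 2 Preliminaries

Logarithms are base 2, and $\alpha(G)$ is the independence number of a graph $G$. For a function $\mu$ and a set $U$, we write $\mu(U)=\sum_{v\in U}\mu(v)$.

### 2.1 Relations Among the Parameters

The first two relations below are from [Man26], and the third is from [DFHS26]:
$$\begin{gathered}\mathrm{LI}(\mathcal H)-1\le\mathrm{ThD}(\mathcal H)\le\mathrm{LI}(\mathcal H),\qquad \mathrm{SLI}(\mathcal H)-1\le\mathrm{ThD}(\overline{\mathcal H})\le\mathrm{SLI}(\mathcal H),\\ \mathrm{ThD}(\mathcal H)/2\le\mathrm{ExThD}(\mathcal H)\le\mathrm{ThD}(\overline{\mathcal H}).\end{gathered}\tag{1}$$
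Hence all four parameters lie between $(\mathrm{LI}(\mathcal H)-1)/2$ and $\mathrm{SLI}(\mathcal H)$.

### 2.2 Useful Properties of VC Dimension

A class *shatters* a set $Y$ if it realizes every function $Y\to\{0,1\}$. Its *VC dimension* is the maximum size of a shattered set. Shifting a class does not change this number. We use four classical facts about a finite class $\mathcal F$ of VC dimension at most $d$.

- **(F1)** [Paj85] $\mathcal F$ shatters at least $|\mathcal F|$ sets. In particular, it has at most $(m+1)^d$ restrictions to any $m$ points.
- **(F2)** [Ass83] The transposed class has VC dimension less than $2^{d+1}$.
- **(F3)** [Hau95] Under any distribution on the domain, a subfamily whose members pairwise disagree with probability more than $\delta$ has size $O_d(\delta^{-d})$.
- **(F4)** [VC71] For $\xi>0$ there is $y=y(d,\xi)$ with the following property. Every nonempty subset $S$ of the domain has a sequence $Y\in S^y$ such that the averages of each $h\in\mathcal F$ over $Y$ and over $S$ differ by at most $\xi$.

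## 3 Hardness of Approximation

We reduce from the gap version of Independent Set.

**Theorem 4 ([Hås99, Zuc07]).** *For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\ge n^{1-\gamma}$ from those with $\alpha(G)\le n^\gamma$.*

### 3.1 From Independent Sets to Ladders

Let $G$ be a graph on $[n]$. For $u\in[n]^r$, define $h_u:[n]^r\to\{0,1\}$ as follows. Set $h_u(u)=0$. If $v\ne u$ and $c$ is the first coordinate in which they differ, set
$$h_u(v)=1\iff u_c>v_c\ \text{ and }\ u_cv_c\notin E(G).$$
Let $\mathcal H_r(G)=\{h_u:u\in[n]^r\}$.

**Lemma 5.** *For $r\ge1$,*
$$\alpha(G)^r\le\mathrm{LI}(\mathcal H_r(G))\le\mathrm{SLI}(\mathcal H_r(G))\le(rn+1)\,\alpha(G)^r.$$
*Moreover, suppose that $\mathcal H_r(G)$ has VC dimension greater than $d\ge1$. Then $G$ has a set $Y$ of $d$ vertices such that every nonempty $T\subseteq Y$ is the neighborhood in $Y$ of some vertex outside $Y$.*

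*Proof.* **(Completeness)** Let $I$ be an independent set. For $u,v\in I^r$, we have $h_u(v)=1$ exactly when $u$ is lexicographically larger than $v$. So the pairs $(h_u,u)$ with $u\in I^r$ form a ladder.

**(Soundness)** Let $s_r=\mathrm{SLI}(\mathcal H_r(G))$, so that $s_0=1$. Consider a semi-ladder $(h_{u^i},v^i)_i$, and call the index $i$ *diagonal* if $u^i_1=v^i_1$.

If $i$ is not diagonal, then every $h_u$ with $u_1=u^i_1$ vanishes at $v^i$. So no later $u^j$ begins with $u_1^i$, and at most $n$ indices are not diagonal.

If $i<j$ are diagonal and $u^i_1\ne u^j_1$, then $h_{u^j}(v^i)=1$ forces these two vertices to be nonadjacent. The diagonal indices therefore use at most $\alpha(G)$ first coordinates. Those sharing a first coordinate give a semi-ladder of $\mathcal H_{r-1}(G)$ when it is deleted. Thus $s_r\le\alpha(G)s_{r-1}+n$, which implies the upper bound.

**(VC dimension)** Let $Z$ be a shattered set of size $d+1$. Let $z$ be the longest common prefix of its elements and let $c$ be the next coordinate. Group the elements of $Z$ by their $c$-th coordinate, which we call their *label*. There are at least two groups.

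If $u$ does not begin with $z$, then $h_u$ is constant on $Z$. If it does, then $h_u$ is constant on each group whose label differs from $u_c$, with a value determined by that label and $u_c$.

Suppose that a group contains two points. Every $h_u$ that separates them has prefix $z$ and has $u_c$ equal to their label. All such hypotheses agree on the other groups, which contradicts shattering. So the groups are singletons, with labels $y_1<\dots<y_{d+1}$.

Let $Y=\{y_1,\dots,y_d\}$ and $\emptyset\ne T\subseteq Y$. Choose $h_u$ that vanishes on exactly those points of $Z$ whose labels lie in $T$. It is not constant on $Z$, so $u$ begins with $z$. It equals $1$ at the label $y_{d+1}$, so $u_c\ge y_{d+1}$. Hence $u_c$ exceeds every element of $Y$, and its neighborhood in $Y$ is $T$. ∎

### 3.2 Reducing the VC Dimension

*Proof of Theorem 1.* For a $d$-element set $Y$, let $\mathcal T(Y)$ consist of its subsets of size at least $d-2$ when $d\ge6$, and of size at least $2$ when $d=3$. Put
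$$\phi(\delta)=d+\sum_{T\in\mathcal T(Y)}(1-\delta|T|).$$
For $d\ge6$ we have $\phi(\kappa)=d-\frac{d^2+2d+4}{d-4}<0$. For $d=3$ we have $\phi(\kappa)=7-9\kappa<0$. Fix $\delta\in(0,\kappa)$ with $\phi(\delta)<0$. Then fix $\gamma\in(0,\varepsilon)$ and an integer $r\ge1$ with $\delta+2\gamma+1/r<\kappa$.

Let $G$ be an instance from Theorem 4, with $n$ sufficiently large. Form $G'$ by keeping each edge independently with probability $p$, where $p$ is a power of two in $(n^{-\delta}/2,n^{-\delta}]$.

A *configuration* consists of a $d$-set $Y$ and distinct vertices $u_T\notin Y$, one for each $T\in\mathcal T(Y)$, such that $u_T$ is adjacent to all of $T$. The edges it requires are distinct. So $G'$ contains a configuration with probability at most $n^{\phi(\delta)}=o(1)$. We test for one by exhaustive search, and if one exists we delete all edges of $G'$.

The reduction outputs $\mathcal H=\mathcal H_r(G')$, with $N=n^r$. It takes polynomial time, and by Lemma 5 the VC dimension is always at most $d$.

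**(Completeness)** If $\alpha(G)\ge n^{1-\gamma}$, then the same always holds for $G'$. By Lemma 5 and (1), all four parameters are at least $(N^{1-\gamma}-1)/2\ge N^{1-\varepsilon}$.

**(Soundness)** Suppose that $\alpha(G)\le n^\gamma$, and let $m=\lceil n^{\delta+2\gamma}\rceil$. By Turán's theorem, any $m$ vertices span at least $m^2/(4n^\gamma)$ edges of $G$. The probability that the sampling leaves some $m$-set independent is at most
$$n^m\exp\!\big(-pm^2/(4n^\gamma)\big)\le n^m\exp(-mn^\gamma/8)=o(1).$$
So $\alpha(G')\le n^{\delta+2\gamma}$ with probability $1-o(1)$. In that case all four parameters are at most $(rn+1)N^{\delta+2\gamma}\le N^\kappa$.

A polynomial-time algorithm for Gap-Order would therefore give NP ⊆ coRP, and hence NP = ZPP. ∎

## 4 Approximating the Ladder and Semi-Ladder Indices

This section proves the main part of Theorem 2.

**Theorem 6.** *Fix $d\ge1$ and $\varepsilon\in(0,1]$. Given a class of VC dimension at most $d$, one can find in deterministic polynomial time a ladder whose length $m$ satisfies $\mathrm{LI}(\mathcal H)=O(m^{d+1+\varepsilon})$. The same holds for semi-ladders and SLI.*

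The plan is to cut an unknown long ladder into $b$ consecutive parts, guess a superset of each, recurse, and concatenate the results. The guesses guarantee only that most entries between different parts are correct. Since $b^s$ subproblems are selected at depth $s$, the rows in each must by then be pinned down to accuracy about $b^{-s}$. We pin them down by splitting according to their values on a few columns. Each split is postponed until it is needed, and a potential function shows that all splits together cost a factor of only about $b^d$ per level.

### 4.1 Notation and Constants

Let $V=\{(h,x)\in\mathcal H\times\mathcal X:h(x)=0\}$ and $n=|V|$. We may assume $n\ge2$. For *vertices* $q=(h,x)$ and $p=(h',x')$ of $V$, put $M(q,p)=h(x')$. The rows $M(q,\cdot)$ form a class of VC dimension at most $d$.

A pair of indices $(j,i)$ is *relevant* if $j\ne i$ when we seek a ladder, and if $j>i$ when we seek a semi-ladder. A *chain* is a sequence $p_1,\dots,p_k$ in $V$ with $M(p_j,p_i)=[j>i]$ for all relevant $(j,i)$. Chains are exactly the objects we seek. Their vertices are distinct, and their subsequences are chains.

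Set $\eta=\varepsilon/(4d)$ and $R=\lceil8/\eta\rceil$. For a sufficiently large integer $b=b(d,\varepsilon)$, put
$$\tau_s=(8b)^{-s-2},\qquad g=\lceil(8b)^{1+2\eta}\rceil .$$
Let $J$ be the least positive integer with $2^J\ge192(J+1)b^2/\tau_R$, and put
$$\xi=4b\,2^{-J},\qquad K=144(J+1)\,b\,g^d.$$
Since $J=O(\log b)$ and $g^d=O(b^{d+\varepsilon/2})$, a large $b$ ensures that
$$2K\le(b/2)^{d+1+\varepsilon}.\tag{2}$$
The only nonconstant parameter is $\theta=2^{-L}$. Here $L$ is an integer with $1\le L\le\lceil\log n\rceil$, chosen in Section 4.6.

### 4.2 Three Lemmas

For $U\subseteq V$ and a *weight function* $w:V\to[0,\infty)$, define
$$\Phi(U,w)=\sum_Y\ \prod_{p\in Y}w(p),$$
where $Y$ ranges over the subsets of $V$ shattered by the rows of $U$. This quantity is monotone in $U$, and it is at least $1$ when $U\neq\emptyset$. The *$w$-cells* of a set are its classes of vertices whose rows agree on $\{p:w(p)\ge1\}$.

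The first lemma is a weighted form of (F1). It pays for the postponed splits.

**Lemma 7.** *Let $w'=gw+u$, where $u\ge0$ and $u(V)\le1$. For any $U'\subseteq U$, the $w'$-cells $C$ of $U'$ satisfy $\sum_C\Phi(C,w')\le3g^d\,\Phi(U,w)$.*

*Proof.* Let $Q=\{p:w'(p)\ge1\}$. A set $Y$ shattered by some cell is disjoint from $Q$. The cells that shatter $Y$ have distinct patterns on $Q$. By (F1), their number is at most the number of sets $Z\subseteq Q$ shattered by those patterns. For each such $Z$, the rows of $U$ shatter $Y\cup Z$, and the product of $w'$ over $Y\cup Z$ is at least its product over $Y$. Distinct pairs $(Y,Z)$ have distinct unions. Hence $\sum_C\Phi(C,w')\le\Phi(U,w')$.

Now expand each product in $\Phi(U,gw+u)$. Subsets of shattered sets are shattered and have size at most $d$. Therefore
$$\Phi(U,w')\le g^d\,\Phi(U,w)\prod_{p\in V}(1+u(p))\le3g^d\,\Phi(U,w).\qquad∎$$

Given a distribution $\nu$ on $V$ and a set $Q\subseteq V$, the *$Q$-prediction* of $M(q,p)$ is the $\nu$-majority value of column $p$ among the rows that agree with row $q$ on $Q$. Ties are resolved as $0$.

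**Lemma 8.** *Given $\nu$ and $t\le\log n$, one can compute in polynomial time sets $Q_s\subseteq V$, for $R\le s<t$, such that:*

1. *For every column $p$, the $Q_s$-prediction of $M(q,p)$ is wrong with probability at most $\tau_s$ over $q\sim\nu$.*
2. $\sum_s|Q_s|\,g^{1-s}\le1$.

*Proof.* Start with $Q_s=\emptyset$, and keep adding a column that violates the first property until none is left. A bit whose less likely value has probability $x$ has entropy at least $x$. So each addition raises the entropy of $M(q,\cdot)|_{Q_s}$ by at least $\tau_s$.

By (F1), $\tau_s|Q_s|\le d\log(|Q_s|+1)$, and hence $|Q_s|=O_{d,\eta}(\tau_s^{-1-\eta})$. The sum in the second property is thus $O_{d,\eta}\big(\sum_{s\ge R}(8b)^{3+4\eta-\eta s}\big)$. Since $\eta R\ge8$ and $\eta\le1/4$, this is at most $1$ for large $b$. ∎

Let $\mu$ be a positive *mass function* on $U$. A vertex $v\in U$ is *$\ell$-heavy in $U$* if $\mu(v)\ge\theta^\ell\mu(U)$. The next lemma says that a chain either concentrates on a set of small mass or has parts that can be guessed cheaply.

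**Lemma 9.** *There is a constant $D=D(d,\varepsilon)$ for which the following holds. Given $U\neq\emptyset$, $\mu$ and an integer $0\le\ell=O(\log n)$, one can compute in polynomial time:*

- *for each $1\le s\le\ell$, a family $\mathcal P_s$ of at most $\theta^{-Ds}$ subsets of $U$, each of mass at most $\theta^{Js}\mu(U)$;*
- *a family $\mathcal A$ of at most $\theta^{-D}$ tuples $(A_1,\dots,A_b)$ of subsets of $U$.*

*Let $S\subseteq U$ be any chain of at least $b$ vertices, all $\ell$-heavy, with $|S\cap P|\le2^{-Js}|S|$ for all $s$ and all $P\in\mathcal P_s$. Cut $S$ into consecutive parts $S_1,\dots,S_b$, each of size at least $|S|/(2b)$. Then some tuple in $\mathcal A$ has $S_j\subseteq A_j$ for all $j$, and satisfies*
$$|\{p\in S_i:M(q,p)\ne[j>i]\}|\le4\xi|S_i|\quad\text{for all relevant }(j,i)\text{ and all }q\in A_j.\tag{3}$$

*Proof.* Restrict $M$ to $U\times U$. Measure the distance between two rows by the mass of the columns on which they differ. For $1\le s\le\ell+1$, greedily choose a maximal set of rows at pairwise distance more than $\theta^{Js}\mu(U)/2$. By (F3) it has size $\theta^{-O(s)}$. Let $M_s(q,\cdot)$ be a chosen row nearest to row $q$.

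Let $\mathcal P_s$ consist of the sets $\{p\in U:M_s(q,p)\ne M_{s+1}(q,p)\}$ for $q\in U$. Each is determined by two chosen rows, and the triangle inequality gives the bound on its mass.

Let $y=y(d,\xi)$ be the constant in (F4). For every $Y_1,\dots,Y_b\in U^y$, put into $\mathcal A$ the tuple defined as follows. A vertex $q$ belongs to $A_j$ if, for every $i$ with $(j,i)$ relevant, $M_1(q,\cdot)$ differs from $[j>i]$ on at most a $2\xi$ fraction of $Y_i$.

This tuple depends only on the contents of $by$ columns of $M_1$. The matrix $M_1$ has $\theta^{-O(1)}$ distinct rows. By (F2) and (F1) it has $\theta^{-O(1)}$ distinct columns. So $|\mathcal A|\le\theta^{-O(1)}$ once duplicates are removed.

Now consider $S$ and any $q\in U$. The rows $M_{\ell+1}(q,\cdot)$ and $M(q,\cdot)$ are at distance less than $\theta^\ell\mu(U)$, so they agree on $S$. Consequently, $M_1(q,\cdot)$ and $M(q,\cdot)$ differ on at most
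$$\sum_{s\ge1}2^{-Js}|S|\le2^{1-J}|S|\le\xi|S_i|$$
vertices of any part $S_i$.

Choose $Y_i\in S_i^y$ by (F4), and let $(j,i)$ be relevant. If $q\in S_j$, then $M_1(q,\cdot)$ differs from $[j>i]$ on at most a $\xi$ fraction of $S_i$, and so on at most a $2\xi$ fraction of $Y_i$. Thus $S_j\subseteq A_j$. Conversely, if $q\in A_j$, then $M_1(q,\cdot)$ differs from $[j>i]$ on at most a $3\xi$ fraction of $S_i$. This gives (3). ∎

### 4.3 The Covering Procedure

The procedure builds *blocks*, from which we later sample chains. Each block $B$ carries a distribution $\beta_B$ on $V$.

- A block of height $0$ is a vertex, and $\beta_B$ is the point mass on it.
- A block of height $t\ge1$ has $b$ *sides*. Side $j$ has a distribution $\nu_j$ on $V$ and a distribution $\pi_j$ on blocks of height $t-1$, called its *children*. We require
$$\beta_B=\frac1b\sum_{j=1}^b\nu_j\qquad\text{and}\qquad\mathbb E_{B'\sim\pi_j}[\beta_{B'}]\le4\nu_j\ \text{ pointwise.}\tag{4}$$

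A *list* $\mathcal B$ consists of blocks $B$ with coefficients $\lambda_B>0$. Its *load* is $\rho=\sum_B\lambda_B\beta_B$. A vertex $v$ is *open* for $(\mu,\mathcal B)$ if $\rho(v)<\mu(v)$. The procedure below appends blocks of height $t$ to the list it is given.

**Procedure** $\mathrm{Cover}(U,\mu,\mathcal B,w,t,\ell)$.

1. If $U=\emptyset$ or $\ell<0$, return. If $t=0$, append each open $v\in U$ with coefficient $\mu(v)$, and return.
2. Apply Lemma 9. For every $s$ and every $P\in\mathcal P_s$, call $\mathrm{Cover}(P,\mu,\mathcal B,w,t,\ell-Js)$.
3. For each $(A_1,\dots,A_b)\in\mathcal A$, make *attempts* until one fails.

An attempt starts by setting $a_j=\mu$ on the currently open vertices of $A_j$, and $a_j=0$ elsewhere, for each $j$. It then repeats the following *round* until it fails or succeeds.

**(a)** If $a_i(U)<\theta^{J+1}\mu(U)$ for some $i$, pick one such $i$ and let $P=\{v\in U:a_i(v)\ge\theta\mu(v)\}$. Call $\mathrm{Cover}(P,\mu,\mathcal B,w,t,\ell-J)$. The attempt *fails*.

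**(b)** Let $\nu_j=a_j/a_j(U)$. Call $p\in\operatorname{supp}a_i$ *safe for side $i$* if
$$\nu_j\{q:M(q,p)\ne[j>i]\}\le\tau_R\quad\text{for every $j$ with $(j,i)$ relevant.}$$

**(c)** For each $j$, apply Lemma 8 to $\nu_j$ to obtain sets $Q_{j,s}$, and put
$$w_j=gw+\sum_{R\le s<t}g^{1-s}\mathbf 1_{Q_{j,s}}.$$
Start an empty list $\mathcal B_j$. For each $w_j$-cell $C$ of the set of vertices safe for side $j$, call $\mathrm{Cover}(C,a_j,\mathcal B_j,w_j,t-1,\ell+1)$. Let $F_j$ be the set of vertices that are then open for $(a_j,\mathcal B_j)$.

**(d)** If $\nu_j(F_j)>1/2$ for some $j$, pick one such $j$, halve $a_j$ on $F_j$, and begin the next round. Otherwise form a block from the $\nu_j$, with $\pi_j$ proportional to the coefficients in $\mathcal B_j$. Append it to $\mathcal B$ with coefficient $\theta^{J+1}\mu(U)$. The attempt *succeeds*.

**Lemma 10.** *Start with $U=V$, $\mu\equiv1$, $w\equiv0$, an empty list, and $\ell=t\le\log n$. Then every block created satisfies (4), and a block appended during a call on $U$ has $\operatorname{supp}\beta_B\subseteq U$. The running time is $\theta^{-O(t)}n^{O(1)}$.*

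*Proof.* A block appended in (d) adds a load of at most $\frac1b\sum_ja_j\le\mu$, supported on the open vertices of $U$. Step 1 also adds at most $\mu$, and only on open vertices of $U$. So every list has load at most twice its mass function.

In a successful round, the load $\rho_j$ of $\mathcal B_j$ therefore satisfies $\rho_j\le2a_j$. It also satisfies $\rho_j(U)\ge a_j(U)/2$, because $\rho_j\ge a_j$ outside $F_j$. Hence $\rho_j/\rho_j(U)\le4\nu_j$, which is (4).

The load bound allows at most $2\theta^{-J-1}$ successful attempts in a call. Each halving multiplies $a_j(U)$ by at most $3/4$, and $(3/4)^3<1/2$. So
$$\text{each side is halved at most }3(J+1)L\text{ times in one attempt.}\tag{5}$$
A call thus performs $\theta^{-O(1)}$ rounds.

The quantity $\psi=2t+\ell$ drops by at least $s$ in a call on a member of $\mathcal P_s$, and by at least $1$ in every other recursive call. The cells of one side in one round are disjoint. So a call on $U$ generates at most $|U|\,T(\psi)$ calls on nonempty sets, where $T(\psi)=1$ for $\psi<0$ and
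$$T(\psi)=1+\sum_{s=1}^{\psi+1}\theta^{-D's}\,T(\psi-s)$$
for a constant $D'$. By induction, $T(\psi)\le(3\theta^{-D'})^{\psi+1}$ for $\psi\ge-1$. Initially $\psi=3t$.

All positive masses are powers of two with exponents of absolute value $O(tL)$. Every other number is a sum of ratios or products of quantities of polynomial bit length. Exact arithmetic therefore stays within the stated bound. ∎

### 4.4 Long Chains Do Not Remain Open

**Lemma 11.** *When $\mathrm{Cover}(U,\mu,\mathcal B,w,t,\ell)$ returns, every chain $S\subseteq U$ of open, $\ell$-heavy vertices has $|S|\le K^t2^\ell\Phi(U,w)$.*

*Proof.* We use induction over the recursion. If the call returns in Step 1, then $S$ is empty. Otherwise let $\Gamma=K^t2^\ell\Phi(U,w)\ge b$, and suppose that $|S|>\Gamma$. Loads only increase, so the vertices of $S$ are open throughout the call.

Consider a recursive call at the same height, on a set $P$ with $\mu(P)\le\theta^m\mu(U)$ and with last argument $\ell-m$. The vertices of $S\cap P$ are $(\ell-m)$-heavy in $P$. By induction,
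$$|S\cap P|\le2^{-m}\Gamma<2^{-m}|S|.\tag{6}$$
Applied to Step 2, this verifies the hypothesis of Lemma 9. Take the parts $S_j$ and the tuple given by that lemma. Consider the failed attempt for this tuple, and let $i$ be the side picked in (a).

Call $v\in S_i$ *live* as long as $a_i(v)\ge\theta\mu(v)$. Initially all of $S_i$ is live. In any round, the live vertices in $F_i$ are of two kinds.

- **Unsafe vertices.** Each $\nu_j$ is supported on $A_j$. By (3), Markov's inequality and a union bound over $j$, their number is at most
$$\frac{4b\xi}{\tau_R}|S_i|\le\frac{|S_i|}{12(J+1)}.$$
- **Safe vertices.** A live vertex $v$ in a cell $C$ has $a_i(v)\ge\theta^{\ell+1}\mu(U)\ge\theta^{\ell+1}a_i(C)$, so it is $(\ell+1)$-heavy in $C$. By induction and Lemma 7, the number of such vertices left open is at most
$$\sum_CK^{t-1}2^{\ell+1}\Phi(C,w_i)\le\frac{6g^d\,\Gamma}{K}\le\frac{12b\,g^d}{K}|S_i|=\frac{|S_i|}{12(J+1)}.$$

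So each halving of side $i$ affects at most $|S_i|/(6(J+1))$ live vertices. By (5), live vertices undergo at most $L|S_i|/2$ halvings in total. A vertex stops being live only after $L+1$ of them. Hence at least half of $S_i$ is live when the attempt fails.

The set $P$ in (a) therefore contains at least $|S|/(4b)$ vertices of $S$. But $\mu(P)\le a_i(U)/\theta<\theta^J\mu(U)$, so (6) gives $|S\cap P|<2^{-J}|S|\le|S|/(4b)$. This is a contradiction. ∎

### 4.5 From a Block to a Chain

**Lemma 12.** *From a block of height $t$ built by the procedure, one can compute a chain of length at least $(b/2)^t$. The computation is deterministic and takes time polynomial in the running time of the procedure.*

*Proof.* Choose one child on each side $j$ according to $\pi_j$, independently, and continue recursively. This selects a $b$-ary tree whose $b^t$ leaves are vertices, ordered from left to right. By (4), the support of a block contains the supports of its children. So each leaf lies in the support of each of its ancestors.

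Let $p$ be a leaf below side $i$ of a selected block $B$. Say that $p$ is *spoiled at $B$* if $M(q,p)\ne[j>i]$ for some leaf $q$ below a side $j$ with $(j,i)$ relevant. The leaves that are spoiled nowhere form a chain, as one sees by looking at the lowest common ancestor of any two.

Fix a leaf position and condition on all choices along its path, including the leaf $p$. Whether $p$ is spoiled at an ancestor depends only on choices in the other sides of that ancestor. These $t$ events are therefore independent. We show that each has probability at most $1/2$.

Let $B$ be an ancestor of height $t'$, with $p$ below side $i$, and let $(j,i)$ be relevant. By Lemma 10, $p$ is safe for side $i$. For $0\le s\le t'$, define
$$c_s(q)=\begin{cases}[j>i]&\text{if }s<\min\{R,t'\},\\ \text{the }Q_{j,s}\text{-prediction of }M(q,p)&\text{if }R\le s<t',\\ M(q,p)&\text{if }s=t'.\end{cases}$$
Safety and Lemma 8 give $\nu_j\{q:c_s(q)\ne M(q,p)\}\le\tau_s$ for all $s$. So for $s\ge1$, the set $E_s=\{q:c_s(q)\ne c_{s-1}(q)\}$ has $\nu_j(E_s)\le2\tau_{s-1}$.

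Let $B'$ be a descendant $s$ levels below $B$ on side $j$. It was built inside a cell for a weight function that is at least $g^{s-1}w_j$. That function is at least $1$ on every $Q_{j,s'}$ with $s'\le s$. Hence $c_s$ and $c_{s-1}$ are both constant on $\operatorname{supp}\beta_{B'}$. (For $s=t'$ the support is a single vertex.)

If a leaf $q$ below side $j$ has $M(q,p)\ne[j>i]$, then $q\in E_s$ for some $s$. Its ancestor $B'$ at depth $s$ below $B$ then has $\beta_{B'}(E_s)=1$. On the other hand, iterating (4) gives
$$\mathbb E\Big[\sum_{B'}\beta_{B'}\Big]\le4(4b)^{s-1}\nu_j,$$
where the sum is over the selected blocks at depth $s$ on side $j$. By Markov's inequality and a union bound over $j$ and $s$, the probability that $p$ is spoiled at $B$ is at most
$$\sum_{s\ge1}(4b)^s\cdot2\tau_{s-1}=\frac1{4b}\le\frac12.$$
So the expected number of unspoiled leaves is at least $(b/2)^t$.

It remains to remove the randomness. Each list $\mathcal B_j$ is used by at most one block, so the stored descendants form a tree. We may regard the experiment as making one independent choice for every side of every stored block.

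Given a column $p$ and a bit, one bottom-up pass computes, for each side, the probability that all leaves selected below it have that bit in column $p$. The probability that a stored leaf is selected and unspoiled is a product of such numbers and of the probabilities along its path. So the expectation can be computed exactly, even after some choices are fixed. The method of conditional expectations finishes the proof. ∎

### 4.6 Putting Things Together

*Proof of Theorem 6.* For each integer $1\le t\le\log n$, set $L=\lceil(\log n)/t\rceil$ and run the procedure as in Lemma 10. Since $\theta^{-t}\le n^2$, this takes polynomial time. If the list is nonempty, apply Lemma 12 to one of its blocks. Return the longest chain found, or a single vertex if there is none.

Let $k$ be the optimum. If $k\le2K$, a single vertex suffices. Otherwise choose $t\ge1$ with $(2K)^t<k\le(2K)^{t+1}$, and note that $t\le\log n$. Every vertex is $t$-heavy in $V$ because $\theta^t\le1/n$, and $\Phi(V,0)=1$. If the list stayed empty, all vertices would be open, and Lemma 11 would give $k\le(2K)^t$.

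We therefore obtain a chain of length $m\ge(b/2)^t$. By (2), $k\le2K\,m^{d+1+\varepsilon}$. ∎

## 5 From (Semi-)Ladder Index to (Extended) Threshold Dimension

*Proof of Theorem 2.* We may assume $\varepsilon\le1$. Theorem 6 covers LI and SLI. Dropping the last point of a nonempty ladder gives a witness for ThD, so that case follows from (1).

For ExThD we search for a shift using perceptron updates. The algorithm runs in phases $m=0,1,2,\dots$. Each phase starts with $z=0\in\mathbb Z^{\mathcal X}$ and performs the following steps at most $|\mathcal X|^2+1$ times.

1. Set $f(x)=0$ if $z(x)\ge0$, and $f(x)=1$ otherwise. Let $\sigma=(-1)^f$.
2. Use Theorem 6 to find a semi-ladder of $\mathcal H^f$. Let $W\subseteq\mathcal X$ be its set of points.
3. If $|W|\le2m+2$, output $m$ and $f$, and halt. Otherwise replace $z$ by $z-\sigma\mathbf 1_W$.

Let $k=\mathrm{ExThD}(\mathcal H)$. When the algorithm halts,
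$$k\le\mathrm{ThD}(\overline{\mathcal H^f})\le\mathrm{SLI}(\mathcal H^f)=O\big((m+1)^{d+1+\varepsilon}\big).$$
It remains to show that it halts no later than phase $k$.

Let $f^*$ be an optimal shift and put $\sigma^*=(-1)^{f^*}$. The points of $W$ at which $f=f^*$ carry a semi-ladder of $\mathcal H^{f^*}$. By (1), there are at most $k+1$ of them. An update in phase $k$ has $|W|\ge2k+3$, so it increases $\langle z,\sigma^*\rangle$ by at least $1$. Since $z(x)\sigma(x)\ge0$ for every $x$, it increases $\|z\|_2^2$ by at most $|\mathcal X|$.

After $T$ updates, the Cauchy–Schwarz inequality gives $T\le\sqrt{T|\mathcal X|}\cdot\sqrt{|\mathcal X|}$. So $T\le|\mathcal X|^2$, and the algorithm halts within this phase. ∎

## 6 Conclusion and Open Questions

For classes of fixed VC dimension $d$, polynomial time suffices to find roughly the $d$-th root of each of the four parameters. Unless NP = ZPP, the order of the root cannot be reduced by more than an additive constant.

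Three questions remain. The first is the exact value of $e_d$ in $[d-4,d+1]$, together with the case $d=2$, for which our reduction gives no hardness. The second is whether FPT algorithms can achieve a better root, since Theorem 1 concerns only polynomial time. The third is the running time in Theorem 2. Our bound on its exponent grows quickly with $d$ and $1/\varepsilon$, and we do not know how much of that growth is necessary.

## References

[Ass83] P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33, 1983.

[BG95] H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.

[BTTW20] É. Bonnet, S. Thomassé, X. T. Tran and R. Watrigant. An algorithmic weakening of the Erdős–Hajnal conjecture. arXiv:2004.12166.

[CLN13] P. Chalermsook, B. Laekhanukit and D. Nanongkai. Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. SODA 2013.

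[DFHS26] D. Dmitriev, H. E. Franck, C. Heinzler and A. Sanyal. Learning in an echo chamber: online learning with replay adversary. SODA 2026. arXiv:2509.25135.

[FPS19] J. Fox, J. Pach and A. Suk. Erdős–Hajnal conjecture for graphs with bounded VC-dimension. arXiv:1710.03745.

[FPST19] G. Fabiański, M. Pilipczuk, S. Siebertz and S. Toruńczyk. Progressive algorithms for domination and independence. STACS 2019.

[Hås99] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Math.* 182, 1999.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[Man26] P. Manurangsi. On the computational complexity of (extended) threshold dimension and (semi-)ladder index. arXiv:2607.28355.

[MIT26] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.

[NSS25] T. Nguyen, A. Scott and P. Seymour. Induced subgraph density. VI. Bounded VC-dimension. arXiv:2312.15572.

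[Paj85] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[SST26] Shattering, stars, and thresholds. arXiv:2612.37345.

[SWZ26] S. Sun, Y. Wang and J. Zeng. A single-exponential Erdős–Hajnal bound for graphs of bounded VC-dimension. arXiv:2607.09049.

[VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
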